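\documentclass[11pt,a4paper,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{mathrsfs}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

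\title[Damped waves on polyhedra]{Damped waves on convex polyhedra and the arithmetic of periodic tubes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the wave equation on a convex polyhedron in $\R^3$, damped in the $\varepsilon$-neighborhood of the edges. We assume that some tube of parallel billiard trajectories around a periodic orbit has radius greater than $\varepsilon$, and that none has radius exactly $\varepsilon$. We show that the polynomial decay exponent depends on the Diophantine type of the angles by which these tubes twist. For constant damping on the neighborhood, the exponent lies between $5/7$ and $3/4$. It equals $5/7$ if and only if some twist has finite order or a Liouville rotation number. It equals $3/4$ if all rotation numbers are irrational with irrationality exponent at most $3$. Thus, under our assumption, it is $3/4$ for almost every polyhedron and $5/7$ for a Baire-generic one. In the remaining cases we prove two-sided bounds. The lower bound $5/7$ holds in every dimension, and there are analogous results for damping that vanishes like a power. The proof combines a stopping-time estimate for the damping term in a negative norm with quasimodes carried by slowly rotating polygons.
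\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the damped wave equation on a bounded convex polyhedron $P\subset\R^d$, $d\geq2$:
\begin{equation}\label{eq:wave}
\left\{
\begin{aligned}
&\partial_t^2u-\Delta u+b(z)\partial_tu=0,\quad (t,z)\in(0,\infty)\times P,\\
&(u,\partial_tu)|_{t=0}=(u_0,u_1),\quad u|_{(0,\infty)\times\partial P}=0.
\end{aligned}
\right.
\end{equation}
Let $\cS$ be the \emph{singular set}, that is, the union of the closed $(d-2)$-dimensional faces, and put $U_\varepsilon=\{z\in P:\dist(z,\cS)<\varepsilon\}$. The damping $b$ is a measurable function such that, for some $\beta\geq0$ and $C\geq1$,
\begin{equation}\label{eq:b}
C^{-1}(\varepsilon-\dist(z,\cS))^\beta\leq b(z)\leq C(\varepsilon-\dist(z,\cS))^\beta\ \text{ on }U_\varepsilon,\qquad b=0\ \text{ on }P\setminus U_\varepsilon.
\end{equation}
The basic example is $b=\mathbf 1_{U_\varepsilon}$, with $\beta=0$. The \emph{decay exponent} $\alpha(P,b)$ is the supremum of those $\alpha$ for which
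\begin{equation}\label{eq:decay}
\norm{\nabla u(t)}_{L^2}+\norm{\partial_tu(t)}_{L^2}\leq C_\alpha t^{-\alpha}\big(\norm{u_0}_{H^2}+\norm{u_1}_{H^1}\big),\quad t\geq1,
\end{equation}
holds for all $u_0\in H^2\cap H^1_0(P)$ and $u_1\in H^1_0(P)$.

Neighborhoods of $\cS$ are the natural control regions in a polyhedron. They carry a fixed share of the mass of every eigenfunction, by Hassell--Hillairet--Marzuola~\cite{HHM} for polygons and Ceki\'c--Georgiev--Mukherjee~\cite{CGM} for convex polyhedra. Qu--Duan~\cite{QD} showed that they observe the Schr\"odinger equation. By a theorem of Anantharaman--L\'eautaud~\cite{AL}, this gives $\alpha(P,b)\geq1/2$. The same exponent appears for partially rectangular domains in Burq--Hitrik~\cite{BH}.

Sharp exponents are known on the square and on the two-dimensional torus. If the damping is invariant in one direction and vanishes to order $\beta$ at the boundary of a strip, the exponent is $(\beta+2)/(\beta+3)$; see Nonnenmacher's appendix to \cite{AL}, Stahn~\cite{Stahn}, Kleinhenz~\cite{Kl} and Datchev--Kleinhenz~\cite{DK}. Sun~\cite{Sun} discovered that for a strictly convex damped region and a sufficiently regular damping, averaging along closed geodesics replaces $\beta$ by $\beta+1/2$. This gives the exponent $(2\beta+5)/(2\beta+7)$. Datchev--Kleinhenz--Prouff~\cite{DKP} extended the averaging argument to other shapes, for $\beta\geq9$.

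In these examples the undamped trajectories are closed. Polyhedra of dimension three or more behave differently \cite{GKT,CGM}. The trajectories that hit the same sequence of faces as a given periodic trajectory form a \emph{periodic tube} $\sC$. After one period its cross-section comes back moved by an element $\sR\in O(d-1)$, which we call the \emph{twist}. If $d=3$ and $\sR$ has infinite order, only the central trajectory closes up. The theorems of \cite{CGM,QD} hold whatever the twists are. We ask whether the decay of waves detects them, and we show that it detects even their arithmetic.

The \emph{radius} of a tube is the inradius of its cross-section. It is also the largest distance that a trajectory of the tube keeps from $\cS$. We call a tube \emph{trapped} if its radius exceeds $\varepsilon$, and we assume that
\begin{equation}\label{eq:hyp}
\text{some tube is trapped, and no tube has radius exactly }\varepsilon.
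\end{equation}
Only finitely many tubes have radius at least $\varepsilon$. So if $P$ has a periodic trajectory, \eqref{eq:hyp} holds for all small $\varepsilon$ outside a set that can accumulate only at $0$.

Let $d=3$. If $\sR$ is the rotation by $2\pi\theta$ with $\theta$ irrational, let $\mu(\sC)\in[2,\infty]$ be the irrationality exponent of $\theta$. This is the supremum of the $\mu'$ for which $|\theta-p/q|\leq q^{-\mu'}$ has infinitely many rational solutions $p/q$. If $\sR$ has finite order, put $\mu(\sC)=\infty$. Finally, consider the decreasing function
\[
\mathcal A(t)=\frac{2\beta+5}{2\beta+7-2/t},\qquad \mathcal A(2\beta+6)=\frac{\beta+3}{\beta+4},\qquad \mathcal A(\infty)=\frac{2\beta+5}{2\beta+7}.
\]

\begin{theorem}\label{thm:main}
Let $P\subset\R^3$ be a convex polyhedron and assume \eqref{eq:b} and \eqref{eq:hyp}. Let $\mu$ be the maximum of $\mu(\sC)$ over the trapped tubes. Then
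\begin{equation}\label{eq:main}
\mathcal A\big(\max\{\mu+3,2\beta+6\}\big)\leq\alpha(P,b)\leq\mathcal A\big(\max\{\mu+1,2\beta+6\}\big).
\end{equation}
In particular:
\begin{enumerate}[label=(\arabic*)]
\item $\alpha(P,b)=\frac{\beta+3}{\beta+4}$ if $\mu\leq2\beta+3$;
\item $\alpha(P,b)=\frac{2\beta+5}{2\beta+7}$ if and only if the twist of some trapped tube has finite order or a Liouville rotation number;
\item $\alpha(P,b)$ lies strictly between these two values if $2\beta+5<\mu<\infty$.
\end{enumerate}
\end{theorem}

The smaller value is a lower bound in every dimension, with no condition on the twists.

\begin{theorem}\label{thm:all}
Let $P\subset\R^d$, $d\geq2$, be a convex polyhedron and assume \eqref{eq:b} and \eqref{eq:hyp}. Then $\alpha(P,b)\geq\frac{2\beta+5}{2\beta+7}$. Equality holds if some trapped tube has a twist of finite order. This is the case when $d=2$, and when $P$ is rational, meaning that the linear reflections in its faces generate a finite group.
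\end{theorem}

Let $\mathcal P_n$ be the open set of $(a_1,\dots,a_n)\in(\R^3)^n$ for which $\{z:a_i\cdot z\leq1\text{ for all }i\}$ is a bounded polyhedron with $n$ faces. All tetrahedra near the regular one have a periodic trajectory \cite{Bed}, so the following statements are not vacuous.

\begin{corollary}\label{cor}
The following hold for all $\varepsilon$ and $b$ that satisfy \eqref{eq:b} and \eqref{eq:hyp}.
\begin{enumerate}[label=(\arabic*)]
\item For $P$ in a subset of $\mathcal P_n$ of full measure, $\alpha(P,b)=\frac{\beta+3}{\beta+4}$.
\item For $P$ in a residual subset of $\mathcal P_n$, and for the cube, $\alpha(P,b)=\frac{2\beta+5}{2\beta+7}$.
\item For the regular tetrahedron, $\alpha(P,b)>\frac{2\beta+5}{2\beta+7}$. There is $\beta_0(\varepsilon)$ such that $\alpha(P,b)=\frac{\beta+3}{\beta+4}$ when $\beta\geq\beta_0(\varepsilon)$.
\end{enumerate}
\end{corollary}

For $b=\mathbf 1_{U_\varepsilon}$ the two values are $3/4$ and $5/7$. We do not determine $\alpha(P,b)$ exactly when $2\beta+3<\mu<\infty$, and we do not decide whether \eqref{eq:decay} holds at the endpoint $\alpha=\alpha(P,b)$.

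The mechanism is as follows. A trajectory at distance $s$ from the undamped part of a tube crosses $U_\varepsilon$ along chords of length about $\sqrt s$. With a twist of finite order this happens in a fixed fraction of the periods, and the mean damping is $s^{\beta+1/2}$, as in \cite{Sun}. With an irrational twist the fraction is $\sqrt s$, and the mean is $s^{\beta+1}$. Such a softer wall reflects less and absorbs more. But if $\theta$ is very close to $p/q$, then waves in a certain range of frequencies do not see this mean. They see a slowly rotating polygon with the harder wall. The main difficulty is therefore that the damping cannot in general be replaced by its average.

Section~\ref{sec:prelim} describes the damping along a tube and gives a way to move a source term into the damped region. In Section~\ref{sec:neg} we estimate the damping term in a negative norm by a stopping-time argument, which takes the place of averaging. Section~\ref{sec:res} deduces an upper bound for the resolvent; the reduction to tubes there follows \cite{HHM,CGM,QD}. Section~\ref{sec:quasi} constructs the quasimodes, and Section~\ref{sec:proofs} completes the proofs.

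\section{Preliminaries}\label{sec:prelim}

We put $\gamma=\beta+\frac12$ and $a_0=\frac1{\gamma+2}=\frac2{2\beta+5}$, and we read $r_+^0$ as $\mathbf 1_{\{r>0\}}$. Constants in $\lesssim$ and $\asymp$ may depend on $P$, on $b$ and on fixed exponents. They do not depend on the frequency $k$ or on the scales attached to it.

\subsection{Periodic Tubes in Polyhedra}

A trajectory is a billiard trajectory that is defined for all time and does not meet $\cS$. Its \emph{itinerary} is the sequence of faces it hits, up to a shift. We use one dynamical fact. It is the finite tube condition of \cite{CGM}, with each tube represented by its central geodesic.

\begin{proposition}[{\cite[Theorem~3.12]{CGM}}]\label{prop:finite}
For each $\varepsilon>0$ there are finitely many periodic trajectories such that every trajectory avoiding $U_\varepsilon$ has the itinerary of one of them.
\end{proposition}

Fix a periodic trajectory, and let $m$ be the least period of its itinerary. Unfold it into a line crossing reflected copies $P_j$ of $P$, $j\in\Z$. Let $\sF_j$ be the common face of $P_{j-1}$ and $P_j$, and let $F_j:P_j\to P$ be the folding isometry. There is an isometry $\Phi$ of $\R^d$ with $F_{j+m}\circ\Phi=F_j$ for all $j$. Any line crossing all the $\sF_j$ stays at bounded distance from the given line, so it is parallel to it.

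Choose coordinates $(x,y)\in\R^{d-1}\times\R$ in which these lines point in the direction $e_y$, which we call vertical. Write $\pi(x,y)=x$. The \emph{cross-section} $\Omega$ is the interior of $\bigcap_j\pi(\sF_j)$. It is bounded and convex, and it is nonempty because a power of $\Phi$ preserves the given line. The points of $\Omega$ farthest from $\partial\Omega$ form a compact convex set. This set is invariant under the isometry induced by $\Phi$, so it contains a fixed point, which we take as the origin. Then
\[
\Phi(x,y)=(\sR x,y+L),\qquad \sR\in O(d-1),\quad L>0.
\]
The $F_j$ combine to a map $F:\overline\Omega\times\R\to P$. This is the tube $\sC$, and its radius is $\dist(0,\partial\Omega)$.

Let $\Sigma_0$ be the union of the singular sets of $P_0,\dots,P_{m-1}$. Put $\Sigma_n=\Phi^n\Sigma_0$ and $\rho=\dist(\cdot,\bigcup_n\Sigma_n)$. Write the polytope $Q=\bigcap_{j=0}^m\pi(\sF_j)$ as $\{x:\mathbf n_i\cdot x\leq h_i\}$, with finitely many unit vectors $\mathbf n_i$, and define
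\[
s(x)=\varepsilon+\max_i(\mathbf n_i\cdot x-h_i),\qquad s_n(x)=s(\sR^{-n}x),\qquad s^*=\sup_ns_n.
\]
These functions are convex and $1$-Lipschitz, and $s^*=\varepsilon-\dist(\cdot,\partial\Omega)$ on $\overline\Omega$. By the next lemma, $s_n(x)$ is the depth to which the line over $x$ enters $U_\varepsilon$ in its $n$-th period.

\begin{lemma}\label{lem:dist}
For $x\in\overline\Omega$ we have $\dist(F(x,y),\cS)=\rho(x,y)$ and $\dist(\{x\}\times\R,\Sigma_n)=\varepsilon-s_n(x)$.
\end{lemma}

\begin{proof}
Let $z=(x,y)\in P_j$, and let $z'$ be a singular point of $P_i$ with $i>j$. The hyperplane of $\sF_i$ separates $z$ from $P_i$. So the mirror image of $z'$, which is a singular point of $P_{i-1}$, is at least as close to $z$. Induction, and the same argument for $i<j$, give the first claim.

A vertical line over an interior point of $Q$ enters and leaves each of $P_0,\dots,P_{m-1}$ through the relative interior of a face. Hence it misses $\Sigma_0$. On the other hand $\partial Q\subset\pi(\Sigma_0)$. Thus $\dist(x,\pi(\Sigma_0))=\dist(x,\partial Q)$ for $x\in Q$, and the second claim follows.
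\end{proof}

So the trajectories of $\sC$ that avoid $U_\varepsilon$ are the lines over $K=\{s^*\leq0\}$. From now on $\sC$ is trapped, that is, $r_0:=-s(0)>0$. Convexity gives
\begin{equation}\label{eq:convex}
s_n(\lambda x)\leq\lambda s_n(x)-(1-\lambda)r_0,\quad 0\leq\lambda\leq1.
\end{equation}

\subsection{The Damping along a Tube}

We write $b$ also for $b\circ F$. For $t\geq0$ put
\[
b_{t,n}=(\varepsilon-t-\dist(\cdot,\Sigma_n))_+^\beta,\qquad b_t=\max_nb_{t,n}=(\varepsilon-t-\rho)_+^\beta.
\]
Then $b\asymp b_0$ on $\Omega\times\R$, and $b_{t,n}$ is supported in $|y-nL|\leq C$.

\begin{lemma}\label{lem:pass}
There is $0<\sigma<\min\{1,\varepsilon/2\}$ such that for $x\in\cO:=\{s^*<\sigma\}$, $t\geq0$ and $n\in\Z$,
\[
\int_\R b_{t,n}(x,y)\,dy\asymp(s_n(x)-t)_+^\gamma.
\]
\end{lemma}

\begin{proof}
We may assume $s_n(x)>t$. By Lemma~\ref{lem:dist} there is $y_0$ such that $\dist((x,y),\Sigma_n)^2\leq(\varepsilon-s_n(x))^2+(y-y_0)^2$ for all $y$. This gives the lower bound.

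For the upper bound, consider each $(d-2)$-face $E\subset\Sigma_n$ of a copy $P_j$. Suppose first that $e_y$ is parallel to $E$. Then $\pi(P_j)$ lies in a wedge whose ridge contains $\pi(E)$ and whose opening is the dihedral angle $\vartheta<\pi$ at $E$. The ball $B(x,\varepsilon-\sigma)\subset\Omega$ lies in this wedge. Hence $\dist(x,\pi(E))\geq(\varepsilon-\sigma)/\sin(\vartheta/2)$, which exceeds $\varepsilon$ for small $\sigma$. So $E$ does not contribute.

Otherwise $y\mapsto\dist((x,y),E)^2$ is uniformly convex. Indeed, it is the squared distance to the affine hull of $E$, which is a nondegenerate quadratic, plus a convex function. Its minimum is at least $(\varepsilon-s_n(x))^2$. So it is less than $(\varepsilon-t)^2$ only on an interval of length $\lesssim(s_n(x)-t)^{1/2}$. Since $b_{t,n}\leq(s_n(x)-t)^\beta$ on the line, the upper bound follows.
\end{proof}

For an interval $I$ put $B_t(x,I)=\sum_{nL\in I}(s_n(x)-t)_+^\gamma$. Lemma~\ref{lem:pass} gives
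\begin{equation}\label{eq:sum}
1+\int_Ib_t(x,y)\,dy\asymp1+B_t(x,I),\quad x\in\cO.
\end{equation}
By \eqref{eq:convex} there is $C_1$ such that, for unit vectors $\omega$ and $r\omega\in\Omega$,
\begin{equation}\label{eq:mono}
B_0(r'\omega,I)\leq B_t(r\omega,I)\quad\text{if }0\leq r'\leq r-C_1t.
\end{equation}
Also, $B_0(r\omega,I)$ is nondecreasing in $r\geq0$ and vanishes for $r\leq r_0$.

Now let $d=3$ and let $\sR$ be the rotation by $2\pi\theta$, with $\theta$ irrational. Since $\min_i(h_i-\varepsilon)=r_0$, we can number the normals so that
\begin{equation}\label{eq:normals}
\mathbf n_1\cdot x-r_0\leq s(x)\leq\max_i\mathbf n_i\cdot x-r_0.
\end{equation}
In particular $s^*(x)=|x|-r_0$. Recall that if $p/q$ is a convergent of $\theta$, then any $q$ consecutive multiples of $\theta$ put $\lambda q+O(1)$ points in each arc of $\R/\Z$ of length $\lambda$.

\begin{lemma}\label{lem:dioph}
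Let $\mu(\sC)<\mu'<\infty$. There is $C$ such that if $x\in\cO$, $t=s^*(x)>0$ and $|I|\geq Ct^{-(\mu'-1)/2}$, then $B_{t/4}(x,I)\gtrsim|I|\,t^{\beta+1}$.
\end{lemma}

\begin{proof}
By \eqref{eq:normals}, $s_n(x)\geq t/2$ whenever $n\theta$ lies in a certain arc of length $\lambda\asymp\sqrt t$. Consecutive denominators of convergents satisfy $q'\lesssim q^{\mu'-1}$. So, for a large constant $C'$, some denominator satisfies $C'/\lambda\leq q\lesssim\lambda^{-(\mu'-1)}$. Each block of $q$ consecutive $n$ puts at least $\lambda q/2$ points in the arc. Sum over the blocks contained in $I$.
\end{proof}

\subsection{Twisted Functions}

A function $v$ on $\Omega\times\R$ or on $\R^{d-1}\times\R$ is \emph{twisted} if $v\circ\Phi=(-1)^mv$. Norms and inner products of twisted functions are those of $L^2$ over $0\leq y\leq L$.

For $u\in L^2(P)$, let $F^*u$ be the twisted function equal to $(-1)^ju\circ F_j$ on $P_j\cap(\Omega\times\R)$. The Dirichlet Laplacian has domain $H^2\cap H_0^1(P)$ by convexity \cite[Chapter~3]{Gr}. On this domain $F^*$ takes values in $H^2_{\rm loc}$ and commutes with $\Delta$. By duality, its adjoint $F_*$ maps smooth twisted functions with compact $x$-support in $\Omega$ into $H^2\cap H_0^1(P)$, and commutes with $\Delta$ on them. Both maps commute with multiplication by $b$.

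The closure of the group generated by $\sR$ is compact and abelian. Hence a twisted function has an orthogonal Bohr--Fourier expansion $v=\sum_\kappa v_\kappa(x)e^{i\kappa y}$ over countably many real $\kappa$. For $k\geq1$ put
\[
\Lambda=\big(1-\Delta_x+|k^2+\partial_y^2|\big)^{1/2}.
\]
The following is a version of the $H^{-1}_xL^2_y$ estimates of \cite{BZ} and \cite[Theorem~5.4]{CGM}.

\begin{lemma}\label{lem:apriori}
If $v\in H^2_{\rm loc}(\R^d)$ is twisted and supported in $\Omega\times\R$, then $\norm v\lesssim\norm{\Lambda^{-1}(\Delta+k^2)v}$.
\end{lemma}

\begin{proof}
Let $\lambda\in\R$ and $\Lambda_\lambda(\zeta)=(1+|\zeta|^2+|\lambda|)^{1/2}$. If $\phi\in H^2(\R^{d-1})$ is supported in a fixed ball and $f=(-\Delta-\lambda)\phi$, then
\[
2\norm{\nabla\phi}^2=\operatorname{Re}\langle f,(2x\cdot\nabla+d-1)\phi\rangle,\qquad |\lambda|\norm\phi^2\leq\norm{\nabla\phi}^2+\norm f\norm\phi.
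\]
With Poincar\'e's inequality this gives $\norm{\Lambda_\lambda(D)\phi}\lesssim\norm f$, uniformly in $\lambda$.

Let $\psi\geq0$ be a nonzero Schwartz function with compactly supported Fourier transform. Since $\Lambda_\lambda\geq1$ is $1$-Lipschitz, $q_\lambda:=\psi*\Lambda_\lambda^{-1}\asymp\Lambda_\lambda^{-1}$. The kernel of $q_\lambda(D)$ is supported in a fixed ball. Apply the inequality to $\phi=q_\lambda(D)v_\kappa$ with $\lambda=k^2-\kappa^2$, and sum the squares over $\kappa$.
\end{proof}

\subsection{Moving a Source into the Damped Region}

Let $k^{-1}\leq\ell\leq1$. We cut space into cells of width $\ell$, along each of which the accumulated damping is of order one. Take a partition of unity $(\varphi_\iota)$ on $\R^{d-1}$ with bounded overlap, $\supp\varphi_\iota\subset B(x_\iota,\ell)$ and $|\nabla^i\varphi_\iota|\lesssim\ell^{-i}$. Mollify $b_{2\ell}(x_\iota,\cdot)$ with a standard nonnegative kernel supported in $[-\ell,\ell]$, and let $T_\iota$ be a primitive of the result. Since $\rho$ is $1$-Lipschitz,
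\begin{equation}\label{eq:clock}
b_{4\ell}(x,y)\leq T_\iota'(y)\leq b_0(x,y),\quad |T_\iota''(y)|\lesssim\ell^{-1}b_0(x,y)\qquad\text{for }x\in\supp\varphi_\iota.
\end{equation}
Fix $\psi\in C_c^\infty(-1,1)$ with $\sum_{i\in\Z}\psi(\cdot-i)=1$. For $\fc=(\iota,i)$ put
\[
\varphi_\fc=\varphi_\iota,\qquad \psi_\fc=\psi(T_\iota-i),\qquad I_\fc=\{y:|T_\iota(y)-i|\leq1\}.
\]
The set $I_\fc$ is an interval, possibly unbounded. The nonempty sets $\supp\varphi_\fc\times I_\fc$ are the \emph{cells of scale $\ell$}. They have bounded overlap, and for $x\in\cO\cap\supp\varphi_\fc$ we have
\begin{equation}\label{eq:cell}
\int_{I_\fc}b_{4\ell}(x,y)\,dy\leq2,\qquad k|\psi_\fc'(y)|+|\psi_\fc''(y)|\lesssim kb(x,y).
\end{equation}

\begin{lemma}\label{lem:move}
Fix integers $M\geq1$ and $i_0\geq0$. Let $G\in C_c^\infty(\cO\times\R)$ be supported in a cell of scale $\ell$ with $|I_\fc|\leq k\ell^2/\Gamma$, where $\Gamma\geq1$. Suppose that
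\[
\int|\nabla_x^iG(x,y)|\,dy\leq k\ell^{-i}V(x),\quad i\leq i_0+2M.
\]
Then there are smooth functions $w,g,e$, supported in $\pi(\supp G)\times I_\fc$, such that $(\Delta+k^2)w=G+g+e$ and, for $i\leq i_0$,
\[
|\nabla_x^iw|\lesssim\ell^{-i}V,\qquad|\partial_yw|\lesssim kV,\qquad|g|\lesssim kbV,\qquad|\nabla_x^ie|\lesssim\Gamma^{1-M}\ell^{-2-i}V.
\]
\end{lemma}

\begin{proof}
Put $E_0(y)=k^{-1}\sin ky$ and $E_j(y)=-\int_0^yE_0(y-t)E_{j-1}(t)\,dt$. Then $k|E_j|+|E_j'|\leq2(|y|/k)^j$. The differential operator $E(y)=\sum_{j<M}E_j(y)\Delta_x^j$ satisfies
\[
E(0)=0,\qquad E'(0)=1,\qquad(\Delta+k^2)E(y)=E_{M-1}(y)\Delta_x^M.
\]
Write $\fc=(\iota,i)$. As $I_\fc$ is bounded, $T_\iota-i$ increases from $-1$ to $1$ on it. Composing this function with a fixed smooth step gives $H(y)$, equal to $0$ before $I_\fc$ and to $1$ after it. By \eqref{eq:clock}, $k|H'|+|H''|\lesssim kb$ over $\pi(\supp G)$. Define
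\[
w(\cdot,y)=\int\big(\mathbf 1_{\{t<y\}}-H(y)\big)E(y-t)G(\cdot,t)\,dt,\qquad \tilde w(\cdot,y)=\int E(y-t)G(\cdot,t)\,dt.
\]
Then $w$ has the stated support. The equation holds with $g=-2H'\partial_y\tilde w-H''\tilde w$ and
\[
e(\cdot,y)=\int\big(\mathbf 1_{\{t<y\}}-H(y)\big)E_{M-1}(y-t)\Delta_x^MG(\cdot,t)\,dt.
\]
All the bounds follow from $|y-t|/k\leq\ell^2/\Gamma$ for $y,t\in I_\fc$.
\end{proof}

\section{A Negative Norm Estimate for the Damping Term}\label{sec:neg}

For a trapped tube put
\[
a(\sC)=a_0\Big(1-\frac1{\max\{\mu(\sC)+3,2\beta+6\}}\Big)\ \text{ if }d=3,\qquad a(\sC)=a_0\ \text{ if }d\neq3.
\]

\begin{proposition}\label{prop:neg}
Let $a>a(\sC)$ and $k$ be large. Let $u\in H^2_{\rm loc}(\Omega\times\R)$ be twisted, with $(\Delta+k^2)u=ikbu-f$. Let $w$ be twisted and supported in $\{s^*\leq\sigma/2\}\times\R$, with $w_\kappa=0$ for $\kappa<0$. Then
\begin{equation}\label{eq:neg}
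k|\langle bu,w\rangle|\lesssim\big(k^{(1+a)/2}\norm{b^{1/2}u}+\norm f+k^{-1}\norm u\big)\norm{\Lambda w}.
\end{equation}
\end{proposition}

The Cauchy--Schwarz inequality alone is too weak here, because $w$ may be large deep inside the damped region. We first use the equation to replace $w$ by test functions that are small there, and then estimate what is left.

Fix a small $\eta>0$, and let $4/\sigma\leq\xi\leq k^{1/2}$. Put
\[
\Gamma=\lceil k^\eta\rceil,\quad M=\lceil2/\eta\rceil,\quad N_j=\Gamma^{-j}k\xi^{-2},\quad \ell_j=(N_j/k)^{1/2},\quad t_j=4\ell_{j-1}.
\]
Let $J$ be the last index with $N_J\geq1$. Then $0\leq J\leq1/\eta$ and $N_J<\Gamma$. For $1\leq j\leq J$ let $Y_j(A)$ be the set of $(x,y)\in\cO\times\R$ such that $y$ lies in a closed interval $I$ with
\[
|I|=N_j,\qquad\int_Ib_{t_j}(x,y')\,dy'\leq A.
\]

\begin{definition}
Let $0\leq j\leq J$, let $Z\subset\cO\times\R$ be compact, and let $W=W(x)\geq0$. A function $h$ has \emph{type $(j,Z,W)$} if $h=(\Delta+k^2)w-g$ for smooth $w,g$ supported in $Z$, and for $i\leq(2M+1)(J-j)$,
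\[
|\nabla_x^iw|\lesssim\ell_j^{-i}W,\qquad|\nabla_x^ih|\lesssim\ell_j^{-2-i}W,\qquad|\partial_yw|\lesssim kW,\qquad|g|\lesssim kbW.
\]
\end{definition}

For such an $h$, and $u$ as in the proposition, integration by parts gives
\begin{equation}\label{eq:pair}
\Big|\int u\bar h\Big|\lesssim\int_Z(kb|u|+|f|)W.
\end{equation}

\begin{lemma}\label{lem:split}
Let $h$ have type $(j,Z,W)$ with $j<J$. Then $h=h'+h''-e$, where:
\begin{enumerate}[label=(\arabic*),nosep]
\item $h'$ has type $(j+1,Z',W)$, with $Z'\subset Z\cap Y_{j+1}(2)$;
\item $h''$ has type $(j+1,Z'',\Gamma^{-1}W)$, and $|e|\lesssim k^{-1}W\mathbf 1_{Z''}$;
\item each point of $Z''$ is joined to $Z$ by a vertical segment of length at most $N_{j+1}$, on which the integral of $b_{t_{j+1}}$ is at most $2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use the cells of scale $\ell_j$. Call a cell long if $|I_\fc|>N_{j+1}$, and short otherwise. Put
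\[
G_\fc=\psi_\fc\big(\varphi_\fc h+[\Delta_x,\varphi_\fc]w\big).
\]
Then $\sum_\fc G_\fc=h$ and $|\nabla_x^iG_\fc|\lesssim\ell_j^{-2-i}W$.

Let $\chi=\sum_{\rm long}\varphi_\fc\psi_\fc$ and $h'=\sum_{\rm long}G_\fc$. We have
\[
(\Delta+k^2)(\chi w)=h'+\big(\chi g+2\partial_y\chi\,\partial_yw+w\,\partial_y^2\chi\big).
\]
By \eqref{eq:cell} the last bracket is $O(kbW)$, and $Z'=Z\cap\supp\chi$ lies in $Y_{j+1}(2)$. This proves (1).

For a short cell apply Lemma~\ref{lem:move} to $G_\fc$, with $V=C\Gamma^{-1}W$. Let $e$ be the sum of the resulting errors, and put $h''=\sum_{\rm short}G_\fc+e$. Then $|e|\lesssim\Gamma^{-M}kW\leq k^{-1}W$. Since $\ell_j^{-2}=\Gamma^{-1}\ell_{j+1}^{-2}$, the function $h''$ has the stated type, with $Z''=\bigcup_{\rm short}\pi(\supp G_\fc)\times I_\fc$. Finally, (3) follows from \eqref{eq:cell}.
\end{proof}

The next lemma is the stopping-time estimate. Given a compact set $Z\subset\cO\times\R$, a unit vector $\omega$ and an interval $I$, let $p(\omega,I)$ be the number of $n$ with $nL\in I$ for which $s_n$ is positive at some point of $\pi(Z)\cap\R_+\omega$.

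\begin{lemma}\label{lem:tree}
Let $\cJ\subset\{1,\dots,J\}$ and $\nu=J-|\cJ|$. Suppose that $Z\subset Y_j(2J)$ for all $j\in\cJ$. Then, for each half-open interval $I_0$ of length $N_0$,
\[
\frac k{N_0}\int_{Z\cap\{y\in I_0\}}bW^2\lesssim\Gamma^{\nu+5}\Big(\xi^2\int W^2\,dx+\int_{\mathbb S^{d-2}}\Big(\frac{k\,p(\omega,I_0)}{N_0}\Big)^{a_0}\sup_{r\geq r_0}W(r\omega)^2\,d\omega\Big).
\]
\end{lemma}

\begin{proof}
Divide $I_0$ into half-open intervals of length $N_j$, the \emph{windows of generation $j$}. Each window of generation less than $J$ has $\Gamma$ children. Fix $\omega$. For $x=r\omega\in\pi(Z)$ let $Z_x=\{y:(x,y)\in Z\}$. By \eqref{eq:sum} there is a constant $A$ such that, for $j\in\cJ$, every point of $Z_x$ lies in a closed interval $I$ of length $N_j$ with $B_{t_j}(x,I)\leq A$.

Call a window $I$ of generation $j\geq1$ \emph{hard} if $p(\omega,I)t_j^\gamma>1$. This does not depend on $r$. Call it \emph{active} for $x$ if it is hard, meets $Z_x$, and has $B_0(x,I)>1$. We declare $I_0$ hard and active. Both properties pass from a window to its parent. Let $\mathcal N_j(x)$ be the number of active windows of generation $j$. Let $\nu_j$ be the number of indices in $\{1,\dots,j-1\}\setminus\cJ$.

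\emph{Step 1: counting active windows.} We always have $\mathcal N_{j+1}\leq\Gamma\mathcal N_j$. Let $j\in\cJ$ with $j<J$. For a hard window $I'$ of generation $j+1$, let $r^*(I')\in[r_0,\infty]$ be the supremum of the $r$ such that $I'$ meets a closed interval $I$ of length $N_j$ with $B_0(r\omega,I)\leq A$. If $I'$ is active for $x=r\omega$, then $r\leq r^*(I')+C_1t_j$ by \eqref{eq:mono}.

Suppose that $r<r^*(I')$. Then $I'$ meets an interval of length $N_j$ on which $B_0(x,\cdot)\leq A$. Intervals of this kind are as long as the parent of $I'$. So together they cover only an initial and a final segment of the parent, and $B_0(x,\cdot)\leq A$ on each of these two segments. As $B_0(x,\cdot)$ is additive, at most $2A+2$ active children meet them. Therefore
\[
\mathcal N_{j+1}(x)\leq(2A+2)\mathcal N_j(x)+c_j(x),
\]
where $c_j(r\omega)$ counts the hard $I'$ of generation $j+1$ with $r^*(I')\leq r\leq r^*(I')+C_1t_j$. With $c=\sum_jc_j$, induction gives
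\begin{equation}\label{eq:active}
\mathcal N_j(x)\lesssim\Gamma^{1+\nu_j}(1+c(x)).
\end{equation}

The number of hard windows of generation $j+1$ is at most $\min\{N_0/N_{j+1},\,p(\omega,I_0)t_j^\gamma\}$, and $N_{j+1}\asymp\Gamma^{-2}kt_j^2$. Writing $\bar p=p(\omega,I_0)/N_0$, we obtain
\begin{equation}\label{eq:c}
\int c_j(r\omega)\,dr\lesssim\Gamma^2\frac{N_0}k\min\big\{t_j^{-1},\,k\bar p\,t_j^{\gamma+1}\big\}\leq\Gamma^2\frac{N_0}k(k\bar p)^{a_0}.
\end{equation}
Moreover $c(x)=0$ for $|x|<r_0$.

\emph{Step 2: the other windows.} We claim that a window $I$ of generation $j$ satisfies
\begin{equation}\label{eq:leaf}
\int_{I\cap Z_x}b(x,y)\,dy\lesssim\Gamma^{1+\nu-\nu_j}
\end{equation}
if $j=J$ or if $I$ is not active. This is clear when $j=J$, when $I$ misses $Z_x$, and, by \eqref{eq:sum}, when $B_0(x,I)\leq1$. It remains to treat windows that are not hard.

If $j\in\cJ$, then as above $I\cap Z_x$ lies in two segments $I''\subset I$ with $B_{t_j}(x,I'')\leq A$. On each of them
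\[
B_0(x,I'')\lesssim B_{t_j}(x,I'')+p(\omega,I)t_j^\gamma\lesssim1,
\]
and \eqref{eq:leaf} follows from \eqref{eq:sum}. If $j\notin\cJ$, the $\Gamma$ children of $I$ are not hard and $\nu_{j+1}=\nu_j+1$. So \eqref{eq:leaf} follows by downward induction on $j$.

\emph{Step 3: summation.} The interval $I_0$ is the union of the active windows of generation $J$ and the inactive children of active windows. By \eqref{eq:active} and \eqref{eq:leaf},
\[
\int_{I_0\cap Z_x}b(x,y)\,dy\lesssim\Gamma^{\nu+3}(1+c(x)).
\]
Multiply by $kW(x)^2/N_0=\xi^2W(x)^2$, integrate in $x$, and use \eqref{eq:c}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:neg}]
Normalize $\norm{\Lambda w}=1$.

\emph{Step 1: localization.} Let $\Theta_\xi$ keep the frequencies $\kappa$ with $|k^2-\kappa^2|\leq\xi^2$, and then mollify in $x$ with a standard radial kernel supported in $B(0,1/\xi)$. This preserves twisted functions, and $\norm{w-\Theta_\xi w}\lesssim\xi^{-1}$. Let $\xi$ run over the numbers $2^i\cdot4/\sigma\leq k^{1/2}$, $i\geq0$. Write $w=\sum_\xi w^\xi+w^\infty$, where $w^\xi=(\Theta_\xi-\Theta_{\xi/2})w$, except that the first term is $\Theta_{4/\sigma}w$. Since $\norm{w^\infty}\lesssim k^{-1/2}$, the remainder satisfies \eqref{eq:neg}.

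Fix $\xi$ and put $v=e^{-iky}w^\xi$. This function is smooth, has compact $x$-support in $\cO$, and has $y$-frequencies in $[-1/N_0,1/N_0]$. Hence
\[
\norm{\nabla_x^i\partial_y^lv}\lesssim\xi^{i-1}N_0^{-l}\quad\text{for all }i,l.
\]
Take $\zeta\in C_c^\infty(0,1)$ with integral one. For $y_0\in[0,L]$ put $\tilde w=\zeta((y-y_0)/N_0)w^\xi$. By periodicity,
\begin{equation}\label{eq:average}
\langle bu,w^\xi\rangle=\int_0^L\Big(\frac1{N_0}\int_{\cO\times\R}bu\,\overline{\tilde w}\Big)dy_0.
\end{equation}
Fix $y_0$ and define
\[
W(x)=\sum_{i\leq(2M+1)J+2}\ \sum_{l\leq2}\xi^{-i}N_0^l\sup_{0\leq y-y_0\leq N_0}|\nabla_x^i\partial_y^lv(x,y)|.
\]
We apply the Sobolev inequality at scale $N_0$ in $y$, and at scale $1/\xi$ in $r$ or in $x$. This gives
\begin{equation}\label{eq:W}
\int W^2\,dx\lesssim\xi^{-2},\qquad\int_{\mathbb S^{d-2}}\sup_{r\geq r_0}W(r\omega)^2\,d\omega\lesssim\xi^{-1},\qquad\sup W^2\lesssim1\ \text{ if }d=3.
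\end{equation}

\emph{Step 2: splitting.} The function $h=(\Delta+k^2)\tilde w$ has type $(0,\supp\tilde w,W)$, and
\[
ik\int bu\,\overline{\tilde w}=\int u\bar h+\int f\,\overline{\tilde w}.
\]
Apply Lemma~\ref{lem:split} $J$ times. This writes $h$, up to an error $O(k^{-1}W)$, as a sum of functions $h_\cJ$ indexed by the subsets $\cJ\subset\{1,\dots,J\}$. Here $\cJ$ records the steps at which the first piece was chosen. The function $h_\cJ$ has type $(J,Z_\cJ,\Gamma^{-\nu}W)$, with $\nu=J-|\cJ|$. All supports lie in $|y-y_0|\leq2N_0$.

We have $Z_\cJ\subset Y_j(2J)$ for $j\in\cJ$. Indeed, after step $j$ the support lies in $Y_j(2)$. Since $b_{t_j}\leq b_{t_i}$ for $i>j$, part (3) of the lemma shows that each later step raises the constant by at most $2$.

We claim that for every $a'>a(\sC)$,
\begin{equation}\label{eq:cost}
X_\cJ:=\Gamma^{-2\nu}\frac k{N_0}\int_{Z_\cJ}bW^2\lesssim\Gamma^6k^{a'}.
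\end{equation}
Granting this, \eqref{eq:pair}, \eqref{eq:average}, \eqref{eq:W} and the Cauchy--Schwarz inequality give
\[
k|\langle bu,w^\xi\rangle|\lesssim\Gamma^3k^{(1+a')/2}\norm{b^{1/2}u}+\xi^{-1}\big(\norm f+k^{-1}\norm u\big).
\]
There are $O(\log k)$ values of $\xi$. Choosing $a'$ and $\eta$ with $a'+6\eta<a$ proves \eqref{eq:neg}.

\emph{Step 3: proof of \eqref{eq:cost}.} Cover $|y-y_0|\leq2N_0$ by five intervals $I_0$ of length $N_0$. Since $p(\omega,I_0)\lesssim N_0$, Lemma~\ref{lem:tree} and \eqref{eq:W} yield
\begin{equation}\label{eq:universal}
X_\cJ\lesssim\Gamma^5(1+\xi^{-1}k^{a_0}).
\end{equation}
This suffices unless $d=3$ and $\mu(\sC)<\infty$. In that case fix $\mu'>\max\{\mu(\sC),2\beta+3\}$ and put $\delta=k^{-2/(\mu'+3)}$, so that $k\delta^2=\delta^{-(\mu'-1)/2}$. It is enough to show
\begin{equation}\label{eq:refined}
X_\cJ\lesssim\Gamma^6(k\delta^{1/2})^{a_0}=\Gamma^6k^{a_0(1-1/(\mu'+3))}.
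\end{equation}
For $\xi\geq\delta^{-1/2}$ this follows from \eqref{eq:universal}. So let $\ell_0=1/\xi\geq\delta^{1/2}$, and let $j_1\leq J$ be the last index with $\ell_{j_1}\geq\delta$.

Let $1\leq j\leq j_1$, so that $N_j\geq\ell_j^{-(\mu'-1)/2}$. Recall that $(\mu'-1)/2>\beta+1$. If $s^*(x)\geq C\ell_{j-1}$ with $C$ large, Lemma~\ref{lem:dioph} gives $B_{t_j}(x,I)\gtrsim C^{(\mu'-1)/2}$ for all $I$ of length $N_j$. By \eqref{eq:sum}, it follows that
\[
Y_j(2J)\subset\{s^*(x)\leq C\ell_{j-1}\}
\]
for a suitable $C$. We deduce that
\begin{equation}\label{eq:depth}
s^*\lesssim\Gamma^{\nu+1}\delta\quad\text{on }\pi(Z_\cJ).
\end{equation}
Indeed, if $\nu<j_1$, then $\cJ$ contains one of $j_1-\nu,\dots,j_1$, and $\ell_{j_1-\nu-1}\leq\Gamma^{\nu+1}\delta$. If $\nu\geq j_1$, then $\Gamma^{-\nu-1}\leq\ell_{j_1+1}^2/\ell_0^2\leq\delta$, and \eqref{eq:depth} is trivial.

By \eqref{eq:normals} and \eqref{eq:depth}, a given $n$ is counted in $p(\omega,I_0)$ only for $\omega$ in a set of measure $\lesssim(\Gamma^{\nu+1}\delta)^{1/2}$. Jensen's inequality gives
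\[
\int_{\mathbb S^1}\big(k\,p(\omega,I_0)/N_0\big)^{a_0}d\omega\lesssim\Gamma^{\nu+1}(k\delta^{1/2})^{a_0}.
\]
Now Lemma~\ref{lem:tree}, with the first and third bounds of \eqref{eq:W}, proves \eqref{eq:refined}.
\end{proof}

\section{A Resolvent Estimate}\label{sec:res}

For $k>0$ let $A_k=-\Delta+ikb-k^2$, with domain $H^2\cap H_0^1(P)$. We have
\begin{equation}\label{eq:im}
k\norm{b^{1/2}u}^2=\operatorname{Im}\langle A_ku,u\rangle.
\end{equation}
Eigenfunctions of $\Delta$ are analytic in the interior of $P$, so none vanishes on $U_\varepsilon$. Hence $A_k$ is injective, and it is invertible by the Fredholm alternative. Put
\[
a_*=\limsup_{k\to\infty}\frac{\log\norm{A_k^{-1}}_{L^2\to L^2}}{\log k}.
\]

\begin{proposition}\label{prop:upper}
Under \eqref{eq:b} and \eqref{eq:hyp}, $a_*$ is at most the maximum of $a(\sC)$ over the trapped tubes.
\end{proposition}

\begin{proof}
Otherwise there are $a>\max a(\sC)$ and a sequence $k\to\infty$ with functions $u=u_k$ such that $\norm u=1$ and $f=A_ku$ has norm $o(k^{-a})$. By \eqref{eq:im},
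\begin{equation}\label{eq:small}
k^{(1+a)/2}\norm{b^{1/2}u}\to0.
\end{equation}
Extend $u$ oddly to the double of $P$, which is a flat manifold $D_0$ away from $\cS$. We have $\norm{\nabla u}\lesssim k$ and $\norm{(\Delta+k^2)u}=o(k)$. Also $u\to0$ in $L^2(U_{\varepsilon'})$ for each $\varepsilon'<\varepsilon$. So a subsequence has a nonzero semiclassical measure $\mathfrak m$ on $S^*D_0$, with parameter $1/k$. It vanishes over $U_\varepsilon$ and is invariant under the geodesic flow \cite[Chapter~5]{Zw}.

The support of $\mathfrak m$ therefore consists of trajectories that avoid $U_\varepsilon$. By Proposition~\ref{prop:finite} and \eqref{eq:hyp}, these lie in finitely many trapped tubes. Choose one whose trajectories carry positive mass. Pull $u$, $f$ and $\mathfrak m$ back to $\Omega\times\R$, keeping the notation. Then
\begin{equation}\label{eq:mass}
\mathfrak m\big(K\times[0,L)\times\{e_y\}\big)>0.
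\end{equation}

The trapped tubes have only finitely many directions in $P$. Hence every direction in $\supp\mathfrak m$ is either $e_y$ or makes with $e_y$ an angle bounded from below. The points of $\supp\mathfrak m$ with direction $e_y$ lie over $K$, by Lemma~\ref{lem:dist}. Let $\Pi=\psi(k^{-1}D_y)$, where $\psi\in C_c^\infty(0,\infty)$ is real, supported close to $1$, and $\psi(1)=1$. Then the semiclassical measure of $\Pi u$ is the restriction of $\mathfrak m$ to $K\times\R\times\{e_y\}$.

Take an $\sR$-invariant $\chi\in C_c^\infty(\{s^*<\sigma/2\})$ equal to $1$ near $K$. Then
\[
(\Delta+k^2)(\chi\Pi u)=2\nabla_x\cdot(\Pi u\,\nabla\chi)-\Pi u\,\Delta\chi-\Pi\chi f+ik\Pi\chi bu.
\]
Apply $\Lambda^{-1}$ to the right side. The first two terms tend to zero because $\Pi u\to0$ in $L^2(\supp\nabla\chi\times[0,L])$. The third tends to zero because $f$ does. For the fourth, we test against a twisted $w$ and apply Proposition~\ref{prop:neg} to $\chi\Pi w$. Since $\norm{\Lambda\chi\Pi w}\lesssim\norm{\Lambda w}$, this term tends to zero by \eqref{eq:small}. Lemma~\ref{lem:apriori} now gives $\norm{\chi\Pi u}\to0$, which contradicts \eqref{eq:mass}.
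\end{proof}

\section{Quasimodes in Twisted Tubes}\label{sec:quasi}

\begin{proposition}\label{prop:lower}
Assume \eqref{eq:b}, and let $\sC$ be a trapped tube with twist $\sR$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\sR$ has finite order, then $a_*\geq a_0$.
\item If $d=3$ and $\sR$ has infinite order, then $a_*\geq1/(\beta+3)$.
\item If $d=3$, $\sR$ has infinite order and $2\beta+5<\mu'<\mu(\sC)$, then $a_*\geq a_0\mu'/(\mu'+1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use a standard consequence of dissipativity. The analogue of \eqref{eq:im} for $A_k^*$ gives $\norm{A_k^{-1}(kb)^{1/2}}^2\leq\norm{A_k^{-1}}$. Therefore $\norm{A_k^{-1}}\gtrsim1/\lambda$ as soon as there is $u$ with
\begin{equation}\label{eq:criterion}
\norm u\gtrsim1,\qquad A_ku=f_1+(kb)^{1/2}f_2,\qquad\norm{f_1}+\norm{f_2}^2\lesssim\lambda.
\end{equation}

\emph{Step 1: parameters.} Fix a small $\eta>0$. In cases (b) and (c) let $2\pi\theta$ be the angle of $\sR$. We choose a sequence of triples $(q,\delta,\tau)$ with $\delta\to0$, as follows.
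\begin{enumerate}[label=(\alph*),nosep]
\item $q$ is the order of $\sR$, $\delta\to0$ arbitrarily, and $\tau=0$.
\item $p/q$ runs over the convergents of $\theta$, $\delta=C_0q^{-2}$ with $C_0$ large, and $\tau=0$.
\item $p/q$ runs over reduced fractions with $|\theta-p/q|\leq q^{-\mu'}$, and
\[
\delta=q^{-\mu'/(\gamma+2+2\eta)},\qquad\tau=2\pi(\theta-p/q)/L.
\]
Here $\delta\leq q^{-2}$ if $\eta$ is small, because $\mu'>2\gamma+4$.
\end{enumerate}
Let $R_t$ be the rotation of the plane by the angle $t$; when $\tau=0$ only the identity $R_0$ occurs. Put
\[
\sR'=R_{-\tau L}\sR,\qquad s_n'(x)=s(\sR'^{-n}x),\qquad s'=\sup_ns_n',\qquad x'=R_{-\tau y}x.
\]
In the coordinates $(x',y)$ the map $\Phi$ has twist $\sR'$. In case (c) this is the rotation by $2\pi p/q$.

Suppose that $|s'(x)|\leq14\delta$. Then, among any $q$ consecutive integers $n$,
\begin{equation}\label{eq:count}
\text{at least one has }s_n'(x)\geq s'(x)-\delta,\quad\text{and at most }C\text{ have }s_n'(x)>-\delta.
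\end{equation}
This is trivial in case (a). In the other cases, each arc of length $\lambda$ in $\R/\Z$ contains $\lambda q+O(1)$ of the $q$ rotation numbers of the $\sR'^n$. By \eqref{eq:normals}, one of the $s_n'(x)$ is at least $|x|-r_0-O(q^{-2})$. This gives the first claim in case (b), while in case (c) it holds by periodicity. It also gives $|x|\leq r_0+O(q^{-2})$. So $s_n'(x)>-\delta$ forces $\sR'^{-n}x$ to make an angle $O(1/q)$ with some $\mathbf n_i$, which proves the second claim.

Put $N=C_2q\delta^{-\gamma}$, with a large constant $C_2$. Choose $\kappa=N\delta^{-2-\eta}+O(1)$ with $e^{i\kappa L}=(-1)^m$. In case (c) we have $\kappa|\tau|\lesssim q\delta^\eta$. So in all cases
\begin{equation}\label{eq:slow}
\kappa|\tau|=o(q),\qquad\kappa|\tau|\lesssim\delta^{-1},\qquad N|\tau|=o(\delta).
\end{equation}
Since $s_n(x)=s_n'(R_{-\tau nL}x)$, it follows that for $x\in\Omega$,
\begin{equation}\label{eq:close}
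s_n(x)=s_n'(x')+o(\delta)\ \text{ if }|y-nL|\lesssim N,\qquad x'=x+o(\delta)\ \text{ if }|y|\lesssim N.
\end{equation}

\emph{Step 2: the transverse mode.} The convex body $K'=\{s'\leq10\delta\}$ is $\sR'$-invariant, contains $B(0,r_0)$, and converges to $K$. Let $\cL=x_1\partial_2-x_2\partial_1$ in case (c), and $\cL=0$ otherwise. We claim that there are an $\sR'$-invariant $\phi\in H^2\cap H_0^1(K')$ and a real $\lambda_0=O(1)$ such that
\begin{equation}\label{eq:mode}
(-\Delta+2i\kappa\tau\cL)\phi=\lambda_0\phi,\qquad\norm\phi=1,\qquad\norm\phi_{H^2(K')}\lesssim1.
\end{equation}
We use the fact that on a convex domain, $\phi\in H_0^1$ and $\Delta\phi\in L^2$ imply $\phi\in H^2$ and $\norm{\nabla^2\phi}\leq\norm{\Delta\phi}$ \cite[Chapter~3]{Gr}. In cases (a) and (b), take the Dirichlet ground state.

In case (c), an invariant $\phi\in H_0^1(K')$, extended by zero, has only angular frequencies in $q\Z$. Hence $|\langle\cL\phi,\phi\rangle|\leq q^{-1}\norm{\cL\phi}^2$. By \eqref{eq:slow}, the quadratic form of the self-adjoint operator in \eqref{eq:mode} equals $(1+o(1))\norm{\nabla\phi}^2$ on invariant functions. Let $\phi$ be a lowest eigenfunction in this reducing subspace. Testing with a fixed radial function supported in $B(0,r_0)$ shows that $\lambda_0$ and $\norm{\nabla\phi}$ are bounded.

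A circle centered at $0$ meets the interior of $K'$ either in the whole circle, where $\phi$ is $2\pi/q$-periodic, or in arcs of angle at most $2\pi/q$ at whose ends $\phi$ vanishes. In both cases $\cL\phi$ has mean zero on arcs of angle at most $2\pi/q$. Poincar\'e's inequality gives $\norm{\cL\phi}\lesssim q^{-1}\norm\phi_{H^2(K')}$. Thus
\[
\norm{\nabla^2\phi}\leq\norm{\Delta\phi}\leq C+o(1)\norm\phi_{H^2(K')},
\]
which proves \eqref{eq:mode}.

Extend $\phi$ by zero. For $1\leq j\leq4$ define the $\sR'$-invariant functions
\[
W_j(x)=\mathbf 1_{\{|s'(x)|\leq(10+j)\delta\}}\Big(\delta^{1-d}\int_{B(x,j\delta)}|\phi|^2\Big)^{1/2}.
\]
Then $W_j(x)\leq W_{j+1}(\tilde x)$ when $|x-\tilde x|\leq\delta$. By convexity, the set $K'\cap\{s'\geq-18\delta\}$ has radial thickness $O(\delta)$. On it we have $|\phi(r\omega)|\lesssim\delta\sup_{r'\geq r_0/2}|\partial_r\phi(r'\omega)|$. The Sobolev inequality on rays and \eqref{eq:mode} therefore give
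\begin{equation}\label{eq:layer}
\int W_4^2\,dx\lesssim\delta^3.
\end{equation}
The function $bW_3(x')^2$ is $\Phi$-invariant, so we may average it over $q$ periods. By Lemma~\ref{lem:pass}, \eqref{eq:count} and \eqref{eq:close}, $\int_0^{qL}b(x,y)\,dy\lesssim\delta^\gamma$ wherever $W_4(x)\neq0$. Hence
\begin{equation}\label{eq:loss}
k\int_{\Omega\times[0,L]}bW_3(x')^2\lesssim\frac kq\,\delta^{\gamma+3}\asymp\delta^{1-\eta},\qquad\text{where }k:=(\kappa^2+\lambda_0)^{1/2}.
\end{equation}

\emph{Step 3: correction in the boundary layer.} Let $\phi_\delta$ be the mollification of $\phi$ with a standard radial kernel supported in $B(0,\delta)$. Mollification commutes with $\Delta$ and $\cL$. The function $v_0=e^{i\kappa y}\phi_\delta(x')$ is twisted, and
\[
(\Delta+k^2)v_0=G+\tau^2e^{i\kappa y}(\cL^2\phi_\delta)(x'),\qquad G:=e^{i\kappa y}\big((\Delta-2i\kappa\tau\cL+\lambda_0)\phi_\delta\big)(x').
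\]
The term with $\tau^2$ has norm $\lesssim\tau^2/\delta\lesssim\delta$. By \eqref{eq:mode}, $G$ is supported in $\{9\delta\leq s'(x')\leq11\delta\}$. By \eqref{eq:slow}, $|\nabla_x^iG|\lesssim\delta^{-2-i}W_1(x')$. Where $b>0$ we have $s'(x')\geq-\delta$ by \eqref{eq:close}, so $|v_0|\lesssim W_1(x')$ there.

Take $\zeta\in C_c^\infty(\R)$ with $\sum_n\zeta(\cdot+nL)=1$. Split $\zeta(y)G$ into the pieces $\varphi_\fc\psi_\fc\zeta G$, using the cells of scale $\delta$. Let $(x,y)\in\supp G$, and let $I\ni y$ have length $N$. By \eqref{eq:count} and \eqref{eq:close},
\[
B_{4\delta}(x,I)\gtrsim(N/q)\delta^\gamma=C_2,
\]
with a constant independent of $C_2$. If $C_2$ is large, \eqref{eq:sum} and \eqref{eq:cell} show that every cell meeting $\supp G$ has $|I_\fc|\leq N$.

We can thus apply Lemma~\ref{lem:move} to each piece, with
\[
\Gamma=k\delta^2/N\asymp\delta^{-\eta},\qquad V=CW_2(x)/(k\delta^2),\qquad M\geq1+2/\eta.
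\]
Let $w$ be the sum of the resulting functions, and put $v_1=\sum_n(-1)^{mn}w\circ\Phi^n$. At each point $O(N)$ terms are nonzero. We have $W_2(x)\leq W_3(x')$ for $|y|\lesssim N$, and $W_3(x')$ is $\Phi$-invariant. So $v_1$ is twisted and
\[
(\Delta+k^2)v_1=G+g+e,\qquad|v_1|+|e|\lesssim W_3(x'),\qquad|g|\lesssim kbW_3(x').
\]

\emph{Step 4: folding.} Let $u=F_*(v_0-v_1)$. By Step~3, \eqref{eq:layer} and \eqref{eq:loss}, the last two conditions in \eqref{eq:criterion} hold with $\lambda=\delta^{1-\eta}$. Also $\norm{v_1}\to0$.

The function $F_*v_0$ is a sum of $m$ terms $\mathsf a_j(z)e^{i\kappa\omega_j\cdot z}$, one for each of $P_0,\dots,P_{m-1}$, with fixed unit vectors $\omega_j$. The amplitudes $\mathsf a_j$ stay in a compact subset of $L^2(P)$, because $\phi_\delta(x')$ is bounded in $H^1_{\rm loc}$. So terms with different $\omega_j$ are asymptotically orthogonal. Two terms with the same $\omega_j$ have essentially disjoint supports, since otherwise the itinerary would have a period less than $m$. Hence $\norm u^2=\norm{v_0}^2+o(1)\to L$.

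We conclude that $\norm{A_k^{-1}}\gtrsim\delta^{\eta-1}$ along a sequence with $k\asymp q\delta^{-\gamma-2-\eta}$. In the three cases, $q$ is constant, $q\asymp\delta^{-1/2}$, and $q=\delta^{-(\gamma+2+2\eta)/\mu'}$, respectively. Letting $\eta\to0$ gives the three bounds.
\end{proof}

\section{From Resolvent Estimates to Energy Decay}\label{sec:proofs}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:all}]
We use the Borichev--Tomilov theorem \cite{BT} in the form of \cite[Proposition~2.4]{AL}. It says that if $b$ annihilates no Dirichlet eigenfunction, then \eqref{eq:decay} holds for a given $\alpha>0$ if and only if $\norm{A_k^{-1}}=O(k^{1/\alpha-1})$ as $k\to\infty$. Consequently $\alpha(P,b)\geq1/(1+a)$ whenever $a_*\leq a$, and $\alpha(P,b)\leq1/(1+a)$ whenever $a_*\geq a$, for any $a>0$.

Since $a(\sC)\leq a_0$, Theorem~\ref{thm:all} follows from Propositions~\ref{prop:upper} and~\ref{prop:lower}(a). Let $d=3$, and note that $1/(\beta+3)=a_0(1-1/(2\beta+6))$. Apply Proposition~\ref{prop:lower} to a trapped tube with $\mu(\sC)=\mu$, letting $\mu'\to\mu$ in part (c). Together with Proposition~\ref{prop:upper}, this gives
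\[
a_0\Big(1-\frac1{\max\{\mu+1,2\beta+6\}}\Big)\leq a_*\leq a_0\Big(1-\frac1{\max\{\mu+3,2\beta+6\}}\Big).
\]
As $\mathcal A(t)=1/(1+a_0(1-1/t))$, we obtain \eqref{eq:main}. Statements (1)--(3) follow because $\mathcal A$ is strictly decreasing.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We begin with the regular tetrahedron, using a reduction modulo $3$ of the kind familiar from chains of tetrahedra \cite{Sw}. Its faces have normals $v_1,\dots,v_4\in\{\pm1\}^3$ with $v_i\cdot v_j=-1$ for $i\neq j$. The linear reflections $\sigma_i$ satisfy $3\sigma_i=3I-2v_iv_i^T\equiv v_iv_i^T\pmod3$. Call a word $i_1\dots i_m$, $m\geq2$, cyclically reduced if cyclically adjacent letters differ. For such a word,
\begin{equation}\label{eq:mod}
3^m\operatorname{tr}(\sigma_{i_1}\cdots\sigma_{i_m})\equiv(-1)^m\pmod3.
\end{equation}
So the trace is rational but not an integer, and the product has infinite order.

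A period of an itinerary is cyclically reduced. Hence every twist is a rotation by an angle $2\pi\theta$ for which $e^{2\pi i\theta}$ is algebraic and not a root of unity. By Baker's theorem \cite{BW}, a nonzero integer linear form in fixed logarithms of algebraic numbers, with coefficients bounded by $H\geq2$, has modulus at least $H^{-C}$. Applied to $q\log e^{2\pi i\theta}-2p\log(-1)$, this gives $\mu(\sC)<\infty$. There are finitely many trapped tubes, so $\mu<\infty$. Now (3) follows from Theorem~\ref{thm:main}, with $\beta_0=\max\{0,(\mu-3)/2\}$.

The cube is rational, so Theorem~\ref{thm:all} applies to it. For the remaining claims, fix a cyclically reduced word of even length in the letters $1,\dots,n$. Let $T(a_1,\dots,a_n)$ be the trace of the corresponding product of the linear reflections with normals $a_i$. This function is real analytic on the connected set $(\R^3\setminus\{0\})^n$. It equals $3$ when all the $a_i$ agree. Next choose $a_i$ so that the $i$-th reflection is $(\sigma_2\sigma_3)^i\sigma_1(\sigma_2\sigma_3)^{-i}$. The product is then conjugate to a cyclically reduced word in $\sigma_1,\sigma_2,\sigma_3$, so $T\neq3$ by \eqref{eq:mod}.

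Thus $T$ is not constant, and it is a submersion outside a closed null set. Preimages under $T$ of null sets are therefore null, and preimages of meagre sets are meagre. There are countably many words. For two periods of the itinerary of a tube, $T=1+\operatorname{tr}\sR^2$. This is $1+2\cos4\pi\theta$ if $\sR$ is the rotation by $2\pi\theta$, and $3$ if $\sR$ is a reflection.

Almost every real number is irrational with irrationality exponent $2$, while the Liouville numbers are residual. Hence $\mu(\sC)=2$ for all tubes of almost every $P\in\mathcal P_n$, and $\mu(\sC)=\infty$ for all tubes of each $P$ in a residual subset. Theorem~\ref{thm:main} gives (1) and (2).
\end{proof}

\end{document}
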